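# Nested Improving Sets and a Short Analysis of Randomised Simple Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by switching to improving actions until none is left. For MDPs with $n$ states and $k$ actions, Kalyanakrishnan, Misra, and Gopalan (2016) prove that their Randomised Simple PI evaluates at most $(2+\ln(k-1))^n$ policies in expectation. Their proof characterises and compares the optimal policies of restricted problems, decomposes the algorithm's trajectory, and then recurses on the number of states.

We obtain the same bound by examining a single switch. Subtracting two Bellman inequalities shows that certain sets of improving actions are *nested*. Nesting assigns $n$ digits to every policy, and a weighted sum of the harmonic numbers of these digits falls by at least one per switch in expectation. The proof is self-contained and does not use the policy improvement theorem. We also give a one-paragraph proof of the same authors' other result, the $O(k^{n/2})$ bound for their Guess-and-Max initialisation.

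## 1 Introduction

A Markov Decision Problem (MDP) (Puterman 1994) describes an agent that moves among states and collects rewards. Let the states be $S=\{s_1,\dots,s_n\}$, and let $A$ be a set of $k\geqslant 2$ actions. Action $a$ at state $s$ earns expected reward $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. A *policy* is a map $\pi:S\to A$. We write $\Pi$ for the set of all $k^n$ policies, and $T_\pi$ for the matrix with entries $T(s,\pi(s),s')$. The *value* $V^\pi(s)$ is the expected sum of the rewards earned by following $\pi$ from $s$, with the reward at time $t$ weighted by $\gamma^t$. Comparing vectors coordinate-wise, we call $\pi$ *optimal* if $V^\sigma\leqslant V^\pi$ for all $\sigma\in\Pi$.

We allow both discounted reward ($0\leqslant\gamma<1$) and total reward ($\gamma=1$, with every policy almost surely reaching a reward-free sink). In both settings, for all $\pi,\sigma,\tau\in\Pi$,

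$$\lim_{l\to\infty}(\gamma T_\tau)^l\,(V^\sigma-V^\pi)=0. \tag{1}$$

Under discounting this holds because $\gamma^l\to0$, and under total reward because all values vanish at the sink. Apart from Bellman's Equations, (1) is all that we ask of the reward setting.

Policy Iteration (PI) (Howard 1960) searches for an optimal policy by local improvement, and its cost is measured by the number of policies it evaluates. Kalyanakrishnan, Misra, and Gopalan (2016), henceforth KMG, bound this number for two randomised procedures. We give shorter proofs of both of their bounds.

1. PI initialised by **Guess-and-Max** performs $O(k^{n/2})$ evaluations in expectation (their Theorem 7, our Theorem 3).
2. Randomised Simple PI (**RSPI**) performs at most $(2+\ln(k-1))^n$ evaluations in expectation, from any initial policy (their Theorem 12, our Theorem 7). This is their principal result and our main subject.

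Neither proof needs any assumption about ties among values. Section 2 presents the one fact about MDPs on which we rely, and reviews earlier work. Sections 3 and 4, which are independent of each other, prove the two bounds. Section 5 concludes.

## 2 Policy Iteration and its Complexity

### 2.1 Policy Iteration (PI)

The *advantage* of action $a$ at state $s$ under policy $\pi$ is

$$\Delta^\pi(s,a)\stackrel{\text{def}}{=}R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')V^\pi(s')-V^\pi(s).$$

It depends on $\pi$ only through $V^\pi$. Bellman's Equations state that

$$\Delta^\pi(s,\pi(s))=0\quad\text{for all } s\in S. \tag{2}$$

The set of *improving actions* at $s$ is

$$\mathbf{IA}(\pi,s)\stackrel{\text{def}}{=}\{a\in A:\Delta^\pi(s,a)>0\},$$

and $s$ is *improvable* if this set is non-empty. In each iteration, PI evaluates its current policy. It stops if no state is improvable, and otherwise switches one or more improvable states to improving actions.

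The following lemma is a form of the standard monotonicity argument of dynamic programming (Puterman 1994).

**Lemma 1 (Comparison).** *Let $\pi,\sigma,\tau\in\Pi$ satisfy*

$$\Delta^\pi(s,\tau(s))\leqslant 0\leqslant\Delta^\sigma(s,\tau(s))\quad\text{for all } s\in S.$$

*Then $V^\sigma\leqslant V^\pi$.*

*Proof.* Put $D=V^\sigma-V^\pi$. Subtracting the two advantages cancels the rewards and leaves $D\leqslant\gamma T_\tau D$. Since $T_\tau$ is non-negative, iterating gives $D\leqslant(\gamma T_\tau)^lD$ for every $l$. By (1), $D\leqslant0$. □

The classical guarantees of PI follow. We do not need them to count the iterations of RSPI.

**Corollary 2 (Correctness of PI).** *(a) A policy $\pi$ with no improvable state is optimal. (b) If an iteration of PI leads from $\sigma$ to $\pi$, then $V^\sigma\leqslant V^\pi$ and $V^\sigma\neq V^\pi$.*

*Proof.* For (a), apply Lemma 1 with any $\sigma$ and with $\tau=\sigma$. For (b), apply it with $\tau=\pi$. The value functions differ because $\Delta^\sigma(s,\pi(s))>0=\Delta^\pi(s,\pi(s))$ at a switched state $s$. □

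### 2.2 Earlier Analyses

By Corollary 2, every variant of PI stops within $k^n$ evaluations. Mansour and Singh (1999) give the first non-trivial bounds in terms of $n$ and $k$ alone. *Simple PI*, which switches only the improvable state of highest index, can take exponential time even for $k=2$ (Melekopoglou and Condon 1994). RSPI is Simple PI with a uniformly random improving action, and Ashutosh *et al.* (2020) show that it can need $\Omega(2^n\log k)$ expected iterations. A different switching rule, Random-Action-Removal, needs only $e^{O(\sqrt{n\ln k})}$ (Zwick 2026), but that result does not bound RSPI.

The only earlier proof of the RSPI bound that we know is KMG's. They call a policy *$a$-optimal* if it is best among those taking action $a$ at $s_1$. They characterise these policies (their Lemma 9), show that the trajectory passes through them (Lemma 10), and order them using their improving actions (Lemma 11). A recurrence then bounds the number of actions visited at $s_1$. Finally, an induction on $n$ treats each intervening stretch as a run on a smaller problem.

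Two of our ingredients have counterparts there. The case $i=1$ of our Lemma 5 can be deduced from their Lemmas 9 and 11, and our identity (3) is the one that solves their recurrence. The saving comes from proving nesting directly and combining it with a potential. As a result, $a$-optimal policies, the three lemmas about them, and the reduction to smaller problems are all unnecessary.

Related ideas appear in the study of unique sink orientations of grids. Gärtner, Morris, and Rüst (2008) give a recursive sink-finding algorithm that pays a logarithmic factor per coordinate. Containments between sets of outgoing directions are used to analyse random walks on two-dimensional grids (Tschirschnitz 2003; Milatz 2017, see Lemma 1). Bounding a running time by the expected decrease of a potential is the standard technique of additive drift (He and Yao 2001).

## 3 Guess-and-Max

Guess-and-Max starts a local search from the best of many random samples, an idea that goes back at least to Aldous (1983). KMG compare the samples by the *score* $v(\pi)\stackrel{\text{def}}{=}\sum_{s\in S}V^\pi(s)$. They break ties by a fixed total order, but any rule will do here.

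> Procedure **Guess-and-Max**($t$)
> Draw $t$ policies from $\Pi$, independently and uniformly, and evaluate them.
> Return one with the largest score.

In place of KMG's tail estimate and summation, we use the familiar device of one extra sample (see Gärtner and Welzl 2001).

**Theorem 3 (Guess-and-Max bound).** *Guess-and-Max$(\lceil k^{n/2}\rceil)$, followed by any variant of PI, finds an optimal policy with fewer than $2k^{n/2}+2$ policy evaluations in expectation.*

*Proof.* Let $t=\lceil k^{n/2}\rceil$, and let $G$ be the set of policies that score strictly more than all $t$ samples. By Corollary 2(b), each improvement reaches a new member of $G$. Hence there are at most $t+1+|G|$ evaluations in all. Now imagine drawing one more sample. It lies in $G$ with probability $\mathbb{E}|G|/k^n$. It does so exactly when it is the strict best of the $t+1$ samples, which by symmetry has probability at most $1/(t+1)$. The expected number of evaluations is therefore at most

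$$t+1+\frac{k^n}{t+1}<2k^{n/2}+2. \qquad\square$$

## 4 Randomised Simple PI

We now turn to KMG's switching rule.

> Algorithm **RSPI**
> Start from any policy $\pi$, and evaluate it.
> **While** $\pi$ has an improvable state:
> &emsp;Let $s_i$ be the improvable state of highest index.
> &emsp;Replace $\pi(s_i)$ by a uniformly random element of $\mathbf{IA}(\pi,s_i)$.
> &emsp;Evaluate $\pi$.
> Return $\pi$.

Our plan is to view RSPI as a counter running down. A switch at $s_i$ will preserve the first $i-1$ digits and lower the $i$-th at random. It may do anything to the remaining digits. To define the digits, we look at the sets from which the algorithm draws. We write $\pi_{<i}$ for the prefix $(\pi(s_1),\dots,\pi(s_{i-1}))$.

**Definition 4 (Menu).** *Let $1\leqslant i\leqslant n$ and $p\in A^{i-1}$. A $p$-menu is a set $\mathbf{IA}(\pi,s_i)$, where $\pi$ is any policy with $\pi_{<i}=p$ whose improvable state of highest index is $s_i$.*

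**Lemma 5 (Menus are nested).** *Of any two $p$-menus, one contains the other.*

*Proof.* Let $\pi$ and $\sigma$ give rise to the two menus, and suppose that neither menu contains the other. Pick $b\in\mathbf{IA}(\sigma,s_i)\setminus\mathbf{IA}(\pi,s_i)$, and let $\tau$ be $\sigma$ with its action at $s_i$ replaced by $b$. By (2) and the choice of $b$, we have $\Delta^\sigma(s_j,\tau(s_j))\geqslant0$ for all $j$. We also have $\Delta^\pi(s_j,\tau(s_j))\leqslant0$:

- for $j<i$, because $\tau(s_j)=\pi(s_j)$;
- for $j=i$, by the choice of $b$;
- for $j>i$, because $s_j$ is not improvable under $\pi$.

Lemma 1 gives $V^\sigma\leqslant V^\pi$, and by symmetry $V^\pi\leqslant V^\sigma$. But equal value functions have the same improving actions, a contradiction. □

For each prefix $p$, we can therefore fix a list $L_p$ of the $k$ actions in which *every $p$-menu is an initial segment*. To do so, write down the smallest menu, then the new elements of the next smallest, and so on, ending with any actions that are in no menu. These lists depend on the MDP alone, and not on the run.

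**Definition 6 (Digits).** *The $i$-th digit of $\pi$, denoted $d_i(\pi)\in\{0,\dots,k-1\}$, is the position of $\pi(s_i)$ in the list $L_{\pi_{<i}}$, counting from $0$.*

We measure digits by the harmonic numbers $H(m)=\sum_{l=1}^m 1/l$, with $H(0)=0$. On this scale, a uniformly random step down from $m\geqslant1$ loses exactly one unit on average:

$$\frac1m\sum_{d=0}^{m-1}H(d)=\frac1m\sum_{l=1}^{m}\frac{m-l}{l}=H(m)-1. \tag{3}$$

**Theorem 7 (RSPI bound).** *From every initial policy, the expected number of policies that RSPI evaluates is at most*

$$(1+H(k-1))^n\leqslant(2+\ln(k-1))^n.$$

*Proof.* Let $c=1+H(k-1)$, and define the potential

$$\Phi(\pi)\stackrel{\text{def}}{=}\sum_{j=1}^n c^{\,n-j}H(d_j(\pi)).$$

Each $H(d_j(\pi))$ lies in $[0,c-1]$. Summing a geometric series, the terms with $j>i$ total between $0$ and $c^{n-i}-1$. Taking $i=0$ gives $0\leqslant\Phi\leqslant c^n-1$.

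Suppose that RSPI is at $\pi$ and switches $s_i$, drawing from a menu of size $m$. This menu occupies positions $0,\dots,m-1$ of $L_{\pi_{<i}}$. By (2) it omits $\pi(s_i)$, so $d_i(\pi)\geqslant m$. The switch preserves the prefix $\pi_{<i}$, and affects $\Phi$ as follows.

- The terms with $j<i$ do not change.
- The new $i$-th digit is uniform on $\{0,\dots,m-1\}$. By (3), the $i$-th term falls by at least $c^{n-i}$ in expectation.
- The terms with $j>i$ rise by at most $c^{n-i}-1$ in total.

Thus every switch lowers $\Phi$ by at least $1$ in expectation, whatever the history.

Let $N\leqslant\infty$ be the number of switches, and let $\Phi_t$ be the potential after $\min(t,N)$ switches. We have shown that $\mathbb{P}\{N>t\}\leqslant\mathbb{E}[\Phi_t]-\mathbb{E}[\Phi_{t+1}]$. Summing over $t\geqslant0$ and using $\Phi\geqslant0$ gives

$$\mathbb{E}[N]\leqslant\Phi_0\leqslant c^n-1.$$

The theorem follows, since RSPI evaluates $N+1$ policies and $H(k-1)\leqslant1+\ln(k-1)$. □

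KMG note that PI also applies under other reward criteria, such as average reward, although they write their proofs for the values defined in Section 1. Our proof carries over to any criterion in which a policy's own actions are never improving and policies are preordered so that two properties hold. First, an improving switch must yield a strictly better policy. Second, a policy that uses no action improving for $\pi$ must be dominated, weakly, by $\pi$. KMG's Lemmas 9 and 11 use these same properties. Given them, the proof of Lemma 5 yields $\sigma\prec\tau\preceq\pi$ and, by symmetry, the contradiction $\pi\prec\sigma$. The proof of Theorem 7 is unchanged.

## 5 Conclusion

We have reproved both bounds of Kalyanakrishnan, Misra, and Gopalan (2016) at full strength. The Guess-and-Max bound follows from the symmetry of $t+1$ samples. The RSPI bound follows from the nesting of menus, which makes the algorithm a randomised counter whose expected running time can be bounded from a single step.
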